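# A Short Consistency Proof for Density Estimation Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ram and Gray state that the integrated squared error of a *density estimation tree* (DET) tends to zero almost surely. As printed, the statement is false: it fails for trees with boundedly many points per leaf, the case their proof considers. We prove their conclusion, in every dimension and for every square-integrable density, from their assumption that the leaves shrink and one further condition: the sample size times the smallest leaf volume tends to infinity. No weaker lower bound on the volumes suffices. The tree may depend on the data in any way. The proof takes about a page and uses no Vapnik–Chervonenkis theory. Its only probabilistic tools are Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers.

**Categories and Subject Descriptors:** G.3 [**Probability and Statistics**]: Nonparametric statistics

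**General Terms:** Theory

**Keywords:** Density estimation trees, strong consistency, sample compression

## 1. INTRODUCTION

A histogram on a fixed grid is easy to analyze because each cell count is binomial. A decision tree chooses its cells after seeing the data, so this property is lost. The usual remedy is a uniform law of large numbers over all partitions that the tree could have chosen. *In this paper we show that it is enough to bound the counts from above, and that a single union bound does so.*

**Density estimation trees.** Given $N$ independent observations from a density $f$ on $\mathbb{R}^d$, the DET of Ram and Gray [1] is

$$\hat f_N(x)=\sum_l \frac{|l|}{NV_l}\,\mathbb{I}(x\in l), \tag{1}$$

where $l$ runs over the leaves, $|l|$ counts the observations in $l$, and $V_l$ is its volume. Theorem 1 of [1] asserts that

$$\Pr\Big(\lim_{N\to\infty}\int(\hat f_N-f)^2\,dx=0\Big)=1. \tag{2}$$

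**The missing hypothesis.** That theorem lists no conditions. Its proof assumes that leaf diameters tend to zero, on the ground that each leaf holds a bounded number of points. It then passes from a small error on each leaf to a small total error. This step is invalid, and the conclusion can fail.

**Motivating example.** Let $f$ be uniform on $[0,1]$ and fix $K\ge1$. Suppose that every leaf has $|l|\le K$ or $V_l\le K/N$. Call $x\in[0,1]$ *isolated* if no observation lies within $2K/N$ of it. A nonempty leaf containing an isolated $x$ is longer than $2K/N$, so it holds at most $K$ observations. Hence $\hat f_N(x)\le 1/2$ at every isolated $x$. The Lebesgue measure $U_N\in[0,1]$ of the set of isolated points therefore satisfies, for $N>4K$,

$$\int(\hat f_N-f)^2\,dx\ge \frac{U_N}{4},\qquad \mathbb{E}\,U_N\ge\Big(1-\frac{4K}{N}\Big)^N\to e^{-4K}>0 .$$

So the error does not tend to zero, even in probability or along a subsequence.

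This covers the unpruned tree of [1, Section 3.3] with any fixed stopping size. Each of its leaves is covered by boundedly many sample spacings, so its largest diameter does tend to zero almost surely. Thus Eq. 2 cannot be proved without a further hypothesis. We add $N\min_l V_l\to\infty$, the analog of the classical condition $Nh^d\to\infty$ for a grid of width $h$ [2].

### 1.1 Proofs of Consistency

The standard correct argument for data-dependent histograms is that of Lugosi and Nobel [3]. It extends the Vapnik–Chervonenkis (VC) inequality [4] to families of partitions and treats the approximation error separately. To apply it, one must also bound the growth function of the family. Recent work on density trees still follows this route [5]. It covers all densities and very general cells, but it gives convergence in $L^1$, which does not imply Eq. 2.

Our proof needs no symmetrization, growth function, lower bound on the counts or separate analysis of the bias. Shrinking leaves and the ordinary strong law already give weak convergence of $\hat f_N$ to $f$. It remains only to show that the $L^2$ norm of $\hat f_N$ does not overshoot that of $f$.

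### 1.2 Overview

Section 2 credits related results and the ideas we borrow. Section 3 contains the theorem and its whole proof. Section 4 shows that the conditions are sharp and treats some alternatives to them. Section 5 notes what remains open.

## 2. FURTHER RELATED WORK

Almost sure convergence of data-based histograms was proved in $L^1$ by Chen and Zhao [6] and in $L^r$ by Zhao, Krishnaiah and Chen [7]. The latter is the closest earlier work in its conclusion. We have not been able to consult its full text, so we cannot compare with it in detail, and we claim no priority for the statements below.

Breiman et al. [8, Chapter 12] prove consistency of regression trees whose leaves hold many more than $\log N$ points. Theorem 2(a) is the analog for densities. Bladt and Lemvig [9] study honest trees, which choose and fill their cells with separate data. Anderlini [10] observed spurious spikes in DETs and recommended a minimum leaf width.

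The ingredients of our proof are known. Lemma 1 is the Radon–Riesz argument, by which weak convergence and convergence of norms give strong convergence. Lemma 2 combines Chernoff's method with the sample compression idea of Littlestone and Warmuth [11]. Describing a box by its extreme points is a standard example of compression [12], and Shah [13] applied compression to decision trees. Specifying cuts by ranks goes back to statistically equivalent blocks [14], and the partitions that a tree induces on a sample are counted in [15].

The familiar count of $(dN)^m$ trees with $m$ leaves [16, Lemma 2.1] would cost a factor $\log N$ in the volume condition. We avoid this by storing the extreme points as one unordered set and sorting the leaves by their excess counts.

## 3. CONSISTENCY OF THE ESTIMATOR

This section states the theorem, reduces it to a bound on the training error, and proves that bound.

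### 3.1 Trees and Conditions

Let $X_1,X_2,\ldots$ be independent with density $f$ and law $\mu$. For $A\subset\mathbb{R}^d$, write $|A|$ for the number of $i\le N$ with $X_i\in A$. The norm of $L^2(\mathbb{R}^d)$ is $\|\cdot\|$.

**Definition 1.** *A tree $T_N$ starts from a bounded axis-parallel box containing $X_1,\ldots,X_N$, such as their bounding box. It divides this box recursively, by splits of the form $x_j\le c$ versus $x_j>c$, into finitely many leaves of positive volume. Its estimate $\hat f_N$ is given by Eq. 1.*

Nothing is assumed about how the splits are chosen. We consider two conditions on a sequence of trees.

* **(S)** For every $\epsilon>0$, the fraction of the $N$ observations lying in leaves of diameter greater than $\epsilon$ tends to $0$.
* **(V)** $N\min_l V_l\to\infty$.

Condition (S) holds in particular when the largest leaf diameter tends to zero.

**Theorem 1.** *Let $f\in L^2$. With probability one, every sequence of trees satisfying (S) and (V) has $\|\hat f_N-f\|\to0$. In particular, Eq. 2 holds for every learning rule that satisfies (S) and (V) almost surely.*

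### 3.2 Reduction to the Training Error

The training error minimized in [1] is $-\|\hat f_N\|^2=-\sum_l |l|^2/(N^2V_l)$. Under (S), this number alone decides consistency.

**Lemma 1.** *Let $f\in L^2$. With probability one, for every sequence of trees satisfying (S),*

$$\|\hat f_N-f\|\to0\quad\Longleftrightarrow\quad\limsup_N\|\hat f_N\|\le\|f\|.$$

**Proof.** The forward implication is the triangle inequality. For the converse, let $g$ be continuous with compact support, and let $\bar g_i$ be its average over the leaf containing $X_i$. Since $g$ is bounded and uniformly continuous, (S) and the strong law give

$$\int\hat f_N\,g=\frac1N\sum_{i=1}^N\bar g_i=\frac1N\sum_{i=1}^N g(X_i)+o(1)\longrightarrow\int fg,$$

outside a null set that depends only on $g$. Expanding the square,

$$\limsup_N\|\hat f_N-g\|^2\le\|f\|^2-2\int fg+\|g\|^2=\|f-g\|^2 .$$

Hence $\limsup_N\|\hat f_N-f\|\le2\|f-g\|$. Let $g$ run through a sequence converging to $f$ in $L^2$. □

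### 3.3 Overfull Leaves

The next lemma limits how many observations a tree can capture in $m$ leaves. Theorem 1 uses it only with constant $\rho$.

**Lemma 2.** *Let $\rho=\rho(N,m)>1$ be nonrandom. With probability one, the following holds for all large $N$, all $m\ge1$ and all trees. If $A$ is a union of $m$ leaves, each holding at least $2d$ observations, then*

$$|A|\le\rho N\mu(A)+2dm+(2d+3)\,m\log_\rho(eN/m). \tag{3}$$

**Proof.** In each of the $m$ leaves, mark exactly $2d$ observations, including a smallest and a largest in every coordinate. Their bounding box lies in the leaf and contains all of the leaf's observations. The union $B$ of these $m$ boxes thus has $|B|=|A|$ and $\mu(B)\le\mu(A)$.

Let $I$ be the set of the $2dm$ marked indices. Reduce the tree to the $m$ chosen leaves and the $m-1$ splits that have chosen leaves on both sides. Record its shape and split coordinates, but not its thresholds. In preorder, this record is a word $w$ of length $2m-1$ over the alphabet $\{1,\ldots,d,\text{leaf}\}$.

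The word sorts the marked points into their leaves. At a split on coordinate $j$ with $a$ leaves on its left, send left the $2da$ marked points of that node with the smallest $j$th coordinates, breaking ties by index. Taking bounding boxes, this rule defines for every pair $(I,w)$ a set $B_{I,w}$ that depends only on $(X_i)_{i\in I}$, and $B$ is one of these sets. The number of pairs is at most

$$\binom{N}{2dm}(d+1)^{2m}\le\Big(\frac{eN}{2dm}\Big)^{2dm}(2d)^{2m}\le\Big(\frac{eN}{m}\Big)^{2dm}.$$

Fix a pair and condition on $(X_i)_{i\in I}$. The number $Z$ of other observations in $B_{I,w}$ is binomial, with at most $N$ trials and success probability $b=\mu(B_{I,w})$. Since $\rho-1\le\rho\log\rho$, we have $\mathbb{E}\rho^Z\le e^{(\rho-1)Nb}\le\rho^{\rho Nb}$. By Markov's inequality,

$$\Pr\big(Z>\rho Nb+(2d+3)\,m\log_\rho(eN/m)\big)\le(eN/m)^{-(2d+3)m}.$$

Now $|B_{I,w}|=Z+2dm$. Summing over pairs and over $m$, the probability that Eq. 3 fails for some tree and some $A$ is at most

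$$\sum_{m=1}^N(eN/m)^{-3m}\le N^{-2},$$

because $(eN/m)^m\ge e^mN/m\ge N$. The Borel–Cantelli lemma completes the proof. □

### 3.4 Proof of the Theorem

Work on the event of probability one on which Lemma 1 holds and Lemma 2 holds for every rational constant $\rho>1$. Fix such a $\rho$, take $N$ large, and define the *excess* of a leaf by

$$y_l=\max\{0,\ |l|-\rho N\mu(l)\}.$$

At most $N$ excesses are positive. List these as $y_{(1)}\ge y_{(2)}\ge\cdots$. Then

$$y_{(m)}\le C\log(eN/m),\qquad C=2d+(2d+3)/\log\rho. \tag{4}$$

This is trivial if $y_{(m)}\le2d$. Otherwise Lemma 2 applies to the union $A$ of the first $m$ leaves, and $m\,y_{(m)}\le|A|-\rho N\mu(A)$ gives Eq. 4. It follows that

$$\sum_l y_l^2\le C^2N\int_0^1\log^2(e/t)\,dt=5C^2N .$$

We have $|l|/N\le\rho\mu(l)+y_l/N$, and $\mu(l)^2/V_l\le\int_l f^2$ by Cauchy–Schwarz. The triangle inequality therefore gives

$$\|\hat f_N\|\le\rho\|f\|+\Big(\sum_l\frac{y_l^2}{N^2V_l}\Big)^{1/2}. \tag{5}$$

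The sum in Eq. 5 is at most $5C^2/(N\min_lV_l)$, which tends to zero by (V). Letting $\rho\downarrow1$ yields $\limsup_N\|\hat f_N\|\le\|f\|$, and Lemma 1 finishes the proof. □

## 4. EXAMPLES AND EXTENSIONS

This section examines the hypotheses. Nothing in it is needed for Theorem 1.

### 4.1 Sharpness

**Example 1.** (The density) If $f\notin L^2$, the integrated squared error is infinite for every $N$, because $\hat f_N\in L^2$. So Theorem 1 covers every density for which Eq. 2 is possible.

**Example 2.** (The diameters) For $f(x)=2x$ on $[0,1]$, the tree whose only leaf is $[0,1]$ satisfies (V) and is inconsistent. So (S) cannot be dropped.

**Example 3.** (The volumes) Let $0<v_N\le 1$ tend to zero with $\liminf Nv_N<\infty$. Divide $[0,1]$ into $\lfloor1/v_N\rfloor$ equal leaves. Then (S) holds and $v_N\le V_l\le2v_N$. The motivating example, applied along a subsequence, shows that these trees are inconsistent for the uniform density. So a lower bound $V_l\ge v_N$ can replace (V) only if $Nv_N\to\infty$.

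### 4.2 Leaf Counts in Place of Volumes

Implementations often control the number of points in a leaf instead of its volume.

**Theorem 2.** *Put $k_N=\min_l|l|$. Theorem 1 remains true if (V) is replaced by either of the following:*

*(a) $k_N/\log N\to\infty$;*

*(b) $k_N\to\infty$, and $f\in L^p$ for some $2<p<\infty$.*

**Proof.** Eqs. 4 and 5 did not use (V). It suffices to deduce from them that $\limsup_N\|\hat f_N\|\le\rho\|f\|$.

(a) By Eq. 4, $y_l\le\eta_N|l|$ with $\eta_N=C\log(eN)/k_N\to0$. Eq. 5 then gives $(1-\eta_N)\|\hat f_N\|\le\rho\|f\|$.

(b) Let $q=p/(p-1)\in(1,2)$, and choose $\delta>0$ so that $\gamma=(1+\delta)q-1<1$. List the leaf volumes as $V_{(1)}\le V_{(2)}\le\cdots$, and let $A$ be the union of the first $m$ leaves in this order. Apply Lemma 2 with $(eN/m)^\delta$ in place of $\rho$. The last two terms of Eq. 3 then add up to a constant times $m$, while $|A|\ge mk_N$. With Hölder's inequality we get, for large $N$ and all $m$,

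$$\frac{mk_N}{2}\le(eN/m)^\delta N\mu(A)\le(eN/m)^\delta N\,\|f\|_p\,(mV_{(m)})^{1/q}.$$

Thus $NV_{(m)}\ge c\,k_N^q\,(m/N)^\gamma$ for a constant $c>0$. The sum in Eq. 5 is largest when the largest excesses are paired with the smallest volumes. By Eq. 4,

$$\sum_l\frac{y_l^2}{N^2V_l}\le\frac{C^2}{c\,k_N^q}\int_0^1t^{-\gamma}\log^2(e/t)\,dt\longrightarrow0.\qquad\square$$

For bounded densities, then, the statement of [1] is repaired by letting the minimum leaf count grow, however slowly, while the leaves still shrink.

### 4.3 Other Forms of the Diameter Condition

The diameter assumption in [1] does not say which randomness its probability refers to. Two further readings are natural.

**Probability over a test point.** Let $G_N$ be the union of the leaves of diameter greater than $\epsilon$. In Theorems 1 and 2, one may replace (S) by the condition of [3] that $\mu(G_N)\to0$ for every $\epsilon>0$.

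To see this, fix a ball $D$. The number $m$ of leaves that meet $D$ and have diameter at most $\epsilon$ is $o(N)$, by (V) or because $k_N\to\infty$. Keep only the splits that separate these leaves, and cut each of them out of its resulting cell with at most $2d$ more splits. The remainder $W$ of the root box is a union of at most $2dm+1=o(N)$ leaves of the new tree. Eq. 4 holds for that tree too, so with $\rho=2$,

$$\frac{|W|}{N}\le2\mu(W)+C\int_0^{(2dm+1)/N}\log(e/t)\,dt=2\mu(W)+o(1).$$

Since $G_N\subset W\subset G_N\cup D^c$, we obtain $\limsup_N|G_N|/N\le2\mu(D^c)$. Enlarging $D$ proves (S).

**Probability over the sample.** If (S) and (V) hold only in probability, then $\|\hat f_N-f\|\to0$ in probability. Indeed, every subsequence has a further subsequence on which both conditions hold almost surely, and Section 3 applies unchanged along it. Almost sure convergence can fail under this reading. Take a rule satisfying (S) and (V) for the density of Example 2, and switch to the one-leaf tree on independent events of probability $1/N$. Almost surely, infinitely many of these events occur.

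## 5. DISCUSSION AND CONCLUSIONS

The consistency theorem for DETs is false as printed. Its full conclusion holds once the classical volume condition is added to the shrinking of the leaves. Shrinking gives weak convergence, and a one-sided count shows that no tree with large enough leaves can inflate the norm of the estimate.

Like the argument in [1], ours assumes that the leaves shrink and uses nothing about splitting, pruning or cross-validation. Condition (V) can be enforced by refusing splits that create very small leaves. We have not shown that the greedy, cross-validated tree of [1] satisfies (S) or (V) unaided. We also leave open whether Theorem 2(b) holds for $p=2$.
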